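\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Exact Confidence Intervals for Rare-Event Estimators\\ under Latin Hypercube Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for a rare-event probability estimated by a sample proportion, when the runs come from Latin hypercube sampling instead of naive Monte Carlo. The number of hits is then not binomial, and its law depends on the unknown shape of the event. We prove that the exact (Clopper--Pearson) interval keeps its finite-sample guarantee after a small change to the sample size in its formula. For the upper bound, it suffices to subtract one run per hypercube. This holds for every event whose probability is below an absolute constant, in every dimension, for every sample size, and at every two-sided level of at least $50\%$. For large hypercubes, any fixed deduction of more than half a run per hypercube suffices, and half a run does not. For the lower bound of the $95\%$ interval, it suffices to add two runs per large hypercube and to modify the bound for a single hit. The same adjustments are valid when sampling continues until a target number of hits. The proofs rest on a dimension-free moment inequality, from which we derive an analogue for Latin hypercubes of Hoeffding's binomial tail comparison. The general rarity thresholds are shown to exist but are not evaluated numerically.
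\end{abstract}

\noindent\emph{Keywords:} rare-event estimation; confidence interval; Latin hypercube sampling; binomial tail comparison

\section{Introduction}\label{sec:intro}

We wish to estimate a very small probability $p=\PP(A)$ from a simulator that has to be treated as a black box. Bai and Lam \cite{BL} point out that variance reduction with a performance guarantee is hard to design for such simulators. They therefore study the plain sample proportion, both with a fixed sample size and with sampling until a target number of hits. When the confidence level must be guaranteed, they recommend the Exact confidence interval (CI) of Clopper and Pearson \cite{CP}. Its guarantee needs no lower bound on $p$, but it is derived for independent runs.

One widely used variance reduction method requires no analysis of the model, namely Latin hypercube sampling (LHS) \cite{MBC}. It removes the additive part of the variance \cite{Stein}, and a hypercube of $b$ points never has a larger variance than $b-1$ independent runs \cite{Owen97}. In terms of variance, it is thus safe for black boxes. We ask whether it is also safe in terms of coverage, which is what a safety certificate requires.

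Several lines of work bear on this question. Central limit theorems for LHS \cite{Owen92,Loh} concern a fixed integrand as the sample size grows, and the upper bounds for failure probabilities in \cite{Nak} are likewise asymptotic. Chernoff-type bounds hold under monotonicity \cite{DH}, but LHS is not negatively dependent in general, even for differences of two boxes \cite{DG}. For arbitrary events, the closest results we know are combinatorial. Kiselev and Kupavskii \cite{KK} prove a dimension-free concentration inequality for the intersection of a fixed family with a random perfect matching of $[b]^d$, which is a discrete Latin hypercube. The permanent inequality of Bristiel and Caputo \cite{BC}, applied one coordinate at a time, also gives a dimension-free Chernoff bound. Such bounds do not reach the Exact CI. Even for independent runs, Chernoff's CI exceeds the normal interval by an amount comparable to its half-width \cite{BL}.

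Our main finding is that, for rare events, the tail probabilities of the LHS hit count are bounded by binomial tail probabilities, with no multiplicative constant and no error term. Only the number of trials has to be changed, by a bounded amount per hypercube. It follows that the Exact CI, computed with this number of trials, is valid in both settings of \cite{BL}. For the upper bound we identify the critical adjustment, which is half a run per hypercube. The upper bound result fails for $p=1/2$, so rarity is essential.

Section \ref{sec:problem} describes the sampling scheme and the difficulty. Section \ref{sec:overview} defines the intervals, and Section \ref{sec:summary} summarizes what we prove about them. Sections \ref{sec:standard} and \ref{sec:stopping} develop the two settings. Section \ref{sec:examples} gives examples on sharpness, and Section \ref{sec:conclusion} concludes. The proofs are collected in the appendix.

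\section{Problem Setting and Motivation}\label{sec:problem}

Let $A\subset[0,1]^d$ be a measurable set of volume $p>0$, and write $q=1-p$ and $[b]=\{1,\dots,b\}$. A Latin hypercube of size $b\ge2$ consists of the points $X_1,\dots,X_b$ with coordinates
\[
X_{ij}=\frac{\pi_j(i)-U_{ij}}{b},\qquad i\in[b],\ j\in[d].
\]
Here the $\pi_j$ are uniform permutations of $[b]$, the $U_{ij}$ are uniform on $(0,1)$, and all are independent. We concatenate independent hypercubes of size $b$, called \emph{batches}, into a sequence $X_1,X_2,\dots$, and put
\[
S_n=\sum_{i=1}^n\one_A(X_i),\qquad \hat p=S_n/n.
\]
The case $n=b$ is ordinary LHS, and multiples of $b$ give replicated LHS. The last batch may be incomplete. Unstratified randomness inside the simulator is also covered, since it can be generated from the variables $U_{ij}$ of an extra coordinate.

Fix $\alpha\in(0,1/2]$. We call an upper or lower confidence bound \emph{valid} if it misses $p$ with probability at most $\alpha/2$. Two valid bounds form a valid $(1-\alpha)$-level CI. Let $B_n(k)$ and $\beta_n(k)$ denote the distribution function and the mass function of $Binomial(n,p)$.

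If $d=1$ and all batches are complete, then $S_n$ is a sum of independent Bernoulli variables, and Hoeffding's theorem \cite{Hoe} bounds its tails by binomial tails. For $d\ge2$ this structure is lost, and the comparison with $B_n$ is false (Example \ref{ex:half}). Normal approximation is too coarse to repair it. Deleting one trial changes the binomial tail by
\[
B_{n-1}(k)-B_n(k)=p\,\beta_{n-1}(k)=O\big(p/\sqrt{np}\big),
\]
whereas a Berry--Esseen error has order $1/\sqrt{np}$. We therefore need to control the unfavorable part of the error more accurately by a factor $p$, uniformly in $A$ and $d$, and $p$ may be arbitrarily small.

\section{Overview of Confidence Intervals}\label{sec:overview}

\subsection{Confidence Intervals under Standard Setting}

In the standard setting $n$ is fixed. For $k$ hits in $n$ independent trials, the Exact upper bound $u^{Exact}(k,n)$ is the value of $p$ solving $B_n(k)=\alpha/2$, or $1$ if $k\ge n$. The Exact lower bound $l^{Exact}(k,n)$ solves $1-B_n(k-1)=\alpha/2$, or is $0$ if $k=0$.

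Choose two constants with
\begin{equation}\label{eq:kappa}
\tfrac12<\kappa_-\le1,\qquad 2\kappa_++1>\max(4,\alpha^{-1/2}),
\end{equation}
and define the adjusted sample sizes
\[
n_-=n-\lceil\kappa_-n/b\rceil,\qquad n_+=n+\lceil\kappa_+n/b\rceil .
\]

\begin{definition}[Adjusted Exact CI under Standard Setting]
Let $u(k,n)=u^{Exact}(k,n_-)$. Let $l(k,n)=l^{Exact}(k,n_+)$ for $k\ne1$, and $l(1,n)=\alpha/(2n)$. The adjusted Exact CI is $[\,l(S_n,n),\,u(S_n,n)\,]$.
\end{definition}

For one hypercube at the $95\%$ level, we may take $n_-=n-1$ and $n_+=n+2$. The special value at $k=1$ is already needed for independent trials with unequal probabilities \cite{MT}. In our setting, $\PP(S_b\ge1)=bp$ whenever $A\subset\{x_1\le1/b\}$.

\subsection{Confidence Intervals under Targeted Stopping}

Under targeted stopping we fix $n_0\ge1$ and observe $N=\min\{n:S_n=n_0\}$, generating new batches as needed. For independent runs, the Exact CI of \cite{BL} can be written as $[\,l^{Exact}(n_0,N),\,u^{Exact}(n_0-1,N-1)\,]$. We adjust it in the same way.

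\begin{definition}[Adjusted Exact CI under Targeted Stopping]
The adjusted Exact CI is $[\,l(n_0,N),\,u(n_0-1,N-1)\,]$.
\end{definition}

\section{Summary of Main Results}\label{sec:summary}

Table \ref{tab:summary} lists the conditions under which we prove validity. They are the same in both settings. None involves $d$, $n$, $n_0$, the shape of $A$, or a lower bound on $p$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Bound & Runs per batch & Condition & Threshold depends on\\
\hline
Upper & subtract $1$ & $p\le p_0$, any $b$ & nothing\\
Upper & subtract $\kappa_->1/2$ & $p\le p_0$, $b\ge1/p_0$ & $\kappa_-$\\
Lower & add $\kappa_+$ & $p\le p_1$, $b\ge1/p_1$ & $\kappa_+$ and $\alpha$\\
\hline
\end{tabular}
\caption{Validity of the adjusted Exact bounds under LHS.}\label{tab:summary}
\end{table}

\begin{itemize}
\item The central result is that $\PP(S_n\le k)\le B_{n_-}(k)$ whenever the right side is at most $1/4$ (Theorem \ref{thm:lower}). This one inequality covers the Poisson, Gaussian and large deviations regimes. It is false for $\kappa_-\le1/2$.
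\item The upper tail satisfies a corresponding comparison at each fixed level (Theorem \ref{thm:upper}). Here some dependence of the adjustment on $\alpha$ is unavoidable.
\item Apart from the one-hit lower bound, the endpoints change by a relative amount $O(1/b+1/n)$ when $\hat p$ is small (Theorem \ref{thm:width}). No valid monotone upper bound based on $S_n$ can improve on the unadjusted Exact bound in the rare-event range.
\end{itemize}

\section{Developments under Standard Setting}\label{sec:standard}

We first estimate expected products over one hypercube (Section \ref{sec:products}). We then pass to tail probabilities (Section \ref{sec:tails}) and to the width of the interval (Section \ref{sec:width}).

\subsection{Derivation of Product Estimates}\label{sec:products}

Integrals and the $L^2$ norm $\|\cdot\|$ refer to Lebesgue measure on the cube. Average a function $\varphi$ over each of the $b^d$ grid cells, and write the ANOVA decomposition of the result as $\sum_{J\subset[d]}\varphi_J$. Thus $\varphi_J$ depends only on the strata $\lceil bx_j\rceil$ with $j\in J$, and averages to zero in each of them. The additive part $L\varphi=\sum_j\varphi_{\{j\}}$ is an orthogonal projection of $\varphi$. Every stratum is used exactly once in a batch, and two points occupy a uniform pair of distinct strata in each coordinate. Hence
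\begin{equation}\label{eq:pair}
\sum_{i=1}^bL\varphi(X_i)=0,\qquad
\E\,\varphi(X_1)\varphi(X_2)=\sum_J\Big(\frac{-1}{b-1}\Big)^{|J|}\int\varphi_J^2 .
\end{equation}
In the second formula, each ANOVA order costs a factor of about $1/b$. The following lemma shows that this damping persists for any number of points.

\begin{lemma}[Dimension-Free Moment Inequality]\label{lem:moment}
Let $\varphi\in L^2$ be complex-valued with $\int\varphi=0$. For $k\in[b]$ and $\rho^2=50k/b$,
\[
\Big|\E\prod_{i=1}^k\varphi(X_i)\Big|\le\big(\rho^2\|L\varphi\|^2+\rho^4\|\varphi\|^2\big)^{k/2}.
\]
\end{lemma}

Estimates of this kind for a single permutation are known from work on permanents and finite de Finetti theorems \cite{Bob,Roos15,HN}. Bounds that rely on cancellation need not pass to products of many permutations. We therefore carry out the cancellation first, and obtain an inequality with a nonnegative kernel that can be applied coordinate by coordinate. Summing over $k$ gives an expansion.

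\begin{proposition}[Expansion of Products]\label{prop:expansion}
There are absolute constants $\delta_0,C>0$ with the following property. Let $\varphi$ be complex-valued with $\int\varphi=0$ and $\delta=\|\varphi\|\le\delta_0$. Put $W=b\|L\varphi\|^2$ and $T(\varphi)=\binom b2\E\,\varphi(X_1)\varphi(X_2)$. Then
\[
\Big|\E\prod_{i=1}^b(1+\varphi(X_i))-1-T(\varphi)\Big|\le C\big(W^{3/2}e^{CW}+\delta^3\big).
\]
Moreover $|T(\varphi)|\le W/2+\delta^2$, and $T(\varphi)\le-W/2+(\frac12+\frac1b)\delta^2$ if $\varphi$ is real.
\end{proposition}

The expansion is accurate only when $W$ is small. For a large additive part, we rescale by a product of one-variable functions, whose product over a batch is deterministic. This is a damped version of the scaling method for permanents and hypergraph matchings \cite{BS}.

\begin{proposition}[Gain from Stratification]\label{prop:gain}
There are absolute constants $\delta_1,C>0$ such that, if $\psi$ is real, $|\psi|\le1$, $\int\psi=0$ and $\delta=\|\psi\|\le\delta_1$, then
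\[
\E\prod_{i=1}^b(1-\psi(X_i))\le\exp\Big\{\Big(\frac12+C\delta+\frac Cb\Big)\delta^2-\frac{b\|L\psi\|^2}{128}\Big\}.
\]
\end{proposition}

\subsection{Derivation of Tail Comparisons}\label{sec:tails}

Since these estimates do not depend on $d$, an incomplete batch can be handled by adding a coordinate. Suppose $m_\ell$ points of batch $\ell$ are among the first $n$. Attach an independent LHS coordinate $x_0$ to that batch. Exactly $m_\ell$ points have $x_0\le m_\ell/b$, and by exchangeability their remaining coordinates have the law of the first $m_\ell$ points. So $S_n$ has the law of the total number of hits of the events $A_\ell=[0,m_\ell/b]\times A$ by independent \emph{complete} hypercubes $(\tilde X_{\ell i})_{i\in[b]}$. Put
\[
f_\ell(x_0,x)=\one\{x_0\le m_\ell/b\}(\one_A(x)-p),\qquad V=b\sum_\ell\|Lf_\ell\|^2,\qquad T=\sum_\ell T(f_\ell).
\]
Let $(n',\kappa)$ stand for $(n_-,\kappa_-)$ or $(n_+,\kappa_+)$, and let
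\[
\lambda=n'p,\qquad y=|n-n'|\,p/\kappa .
\]
Here $V$ measures the variance removed by stratification, and $y$ measures the adjustment. We have
\begin{equation}\label{eq:T}
\sum_\ell\|f_\ell\|^2=\frac{npq}{b}\le y,\qquad V\le npq,\qquad T\le-\frac V2+\Big(\frac12+\frac1b\Big)y .
\end{equation}
With $w=(\zeta-1)/(q+p\zeta)$, we have $\zeta^{\one_A}=(q+p\zeta)(1+w(\one_A-p))$ and $q+p\zeta=1/(1-pw)$. Therefore
\begin{equation}\label{eq:pgf}
\E\,\zeta^{S_n}=(q+p\zeta)^{n'}Q(w),\qquad
Q(w)=(1-pw)^{n'-n}\prod_\ell\E\prod_{i=1}^b\big(1+wf_\ell(\tilde X_{\ell i})\big).
\end{equation}
Expanding in $w$ gives a Krawtchouk expansion, as in \cite{Roos01} for independent trials.

\begin{lemma}[Ratio of Generating Functions]\label{lem:Q}
Let $G(w)=y|w|+V|w|^2$. There are $C,c>0$, depending only on $\kappa$, such that if $p\le c$ and $b\ge C$, then for $|w|\le3$,
\begin{equation}\label{eq:Qexp}
|Q(w)|\le e^{CG(w)},\qquad |Q(w)-1-(n-n')pw-Tw^2|\le CG(w)^{3/2}e^{CG(w)} .
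\end{equation}
If $n'=n_-$, then also
\begin{equation}\label{eq:Qreal}
0\le Q(w)\le e^{-cG(w)}\qquad\text{for }-1/q\le w\le0 .
\end{equation}
\end{lemma}

We recover tail probabilities from \eqref{eq:pgf} by Cauchy's formula. If $G$ is small near the saddle point, the expansion \eqref{eq:Qexp} determines the sign of the error. If $G$ is not small and $k$ is far in the lower tail, we extend \eqref{eq:Qreal} to a complex neighborhood by the maximum principle. In the remaining range, the Gaussian and Poisson-type limits of $S_n$ have strictly lighter tails than the binomial limits. This yields the two comparisons.

\begin{theorem}[Binomial Comparison for the Lower Tail]\label{thm:lower}
For each $\kappa_-\in(1/2,1]$ there is $p_0>0$, depending only on $\kappa_-$, such that the following holds. If $p\le p_0$ and $b\ge1/p_0$, then for all $d$, all events of probability $p$, and all integers $n\ge1$ and $k\ge0$,
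\[
B_{n_-}(k)\le\tfrac14\quad\Longrightarrow\quad\PP(S_n\le k)\le B_{n_-}(k).
\]
For $\kappa_-=1$ the conclusion also holds whenever $b^2p\le1/2$. Hence, after decreasing $p_0$, it holds for $\kappa_-=1$, $p\le p_0$ and every $b\ge2$.
\end{theorem}

\begin{theorem}[Binomial Comparison for the Upper Tail]\label{thm:upper}
For each $\alpha\in(0,1/2]$ and each $\kappa_+$ satisfying \eqref{eq:kappa} there is $p_1>0$, depending only on these two numbers, such that the following holds. If $p\le p_1$ and $b\ge1/p_1$, then for all $d$, all events of probability $p$, and all integers $n,k\ge1$,
\[
1-B_{n_+}(k)\le\alpha/2\quad\Longrightarrow\quad\PP(S_n>k)\le\alpha/2 .
\]
\end{theorem}

Inverting these comparisons gives the coverage guarantee.

\begin{theorem}[Validity of Adjusted Exact CI under Standard Setting]\label{thm:standard}
Under the conditions on $p$ and $b$ in Theorem \ref{thm:lower}, $\PP(u(S_n,n)<p)\le\alpha/2$ for every $n$ and every $\alpha\in(0,1/2]$. Under those in Theorem \ref{thm:upper}, $\PP(l(S_n,n)>p)\le\alpha/2$ for every $n$.
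\end{theorem}

\subsection{Analyses of Half-Widths}\label{sec:width}

\begin{theorem}[Endpoints of Adjusted Exact CI]\label{thm:width}
For $0\le k<n_-$ and for $2\le k\le n$, respectively,
\[
1\le\frac{u(k,n)}{u^{Exact}(k,n)}\le\frac{n-k}{n_--k},\qquad
1\le\frac{l^{Exact}(k,n)}{l(k,n)}\le\frac{n_+-k+1}{n-k+1}.
\]
\end{theorem}

Suppose $k\ge2$ hits are seen and $\hat p$ is small. The half-width has order $\hat p/\sqrt k$, and the adjustment adds $O(\hat p/b+\hat p/n)$. For a single hypercube this is $O(\hat p/n)$. It is smaller by a factor $\hat p$ than the $O(1/n)$ correction that makes the normal upper bound valid for independent runs in \cite{BL}.

\section{Developments under Targeted Stopping}\label{sec:stopping}

The stopping time usually falls inside a batch, and $N-n_0$ is no longer negative binomial. However,
\[
\{N\ge t\}=\{S_{t-1}\le n_0-1\},\qquad\{N\le t\}=\{S_t\ge n_0\},
\]
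and Theorems \ref{thm:lower} and \ref{thm:upper} apply to every initial segment of the sequence. No further correction for stopping is needed.

\begin{theorem}[Validity of Adjusted Exact CI under Targeted Stopping]\label{thm:stopping}
Let $n_0\ge1$. Under the conditions on $p$ and $b$ in Theorem \ref{thm:lower}, $\PP(u(n_0-1,N-1)<p)\le\alpha/2$ for every $\alpha\in(0,1/2]$. Under those in Theorem \ref{thm:upper}, $\PP(l(n_0,N)>p)\le\alpha/2$.
\end{theorem}

Theorem \ref{thm:width} is deterministic, so it also describes the endpoints in this setting.

\section{Examples}\label{sec:examples}

\begin{example}[Half a run is not enough]\label{ex:half}
Let $d=2$, let $b$ be even, and let $A$ be the union of the $b$ diagonal cells, so that $p=1/b$. The hits in a batch are the fixed points of a uniform permutation. Thus
\[
\PP(S_{2b}=0)=\Big(\sum_{j=0}^b\frac{(-1)^j}{j!}\Big)^2>e^{-2}>\Big(1-\frac1b\Big)^{2b-1}=B_{2b-1}(0).
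\]
Since $b$ can be arbitrarily large, Theorem \ref{thm:lower} fails for every $\kappa_-\in[0,1/2]$.
\end{example}

\begin{example}[The unadjusted upper bound fails at every level]
Let $d=2$ and $n=b$, and choose $p$ with $q^b=\alpha/2$. Then $bp\to\log(2/\alpha)>1$ as $b\to\infty$. Let $A$ consist of $\lfloor bp\rfloor$ cyclic diagonals of cells, together with the fraction $bp-\lfloor bp\rfloor$ of each cell of one more diagonal. For $f=\one_A-p$ we have $Lf=0$ and $T(f)\ge(1/b-p^2)/2$. Proposition \ref{prop:expansion} with $\varphi=-f/q$ gives, for large $b$,
\[
\PP(S_b=0)=q^b\big(1+T(f)/q^2+O(b^{-3/2})\big)>\alpha/2 .
\]
The strict inequality survives a slight enlargement of $A$, after which $p>u^{Exact}(0,b)$. The excess is only of order $1/b$.
\end{example}

\begin{example}[Rarity is needed]
Let $d=2$, let $b$ be even, and let $A$ be the union of the two off-diagonal quadrants. Then $p=1/2$ and $\PP(S_b=0)=\binom b{b/2}^{-1}\sim2^{-b}\sqrt{\pi b/2}$. This exceeds $B_{b-m}(0)$ for any fixed $m$ once $b$ is large.
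\end{example}

\begin{example}[The upper tail adjustment depends on the level]
Let $A$ be the event that all $d$ coordinates lie in strata with the same index. Then $p=b^{1-d}$ and $\PP(S_b\ge2)\ge\PP(X_1,X_2\in A)=p^2(b/(b-1))^{d-1}$. For fixed $b$ and $m$ and large $d$, this exceeds $\binom{b+m}2p^2\ge1-B_{b+m}(1)$.
\end{example}

\begin{example}[Little room remains]
If $A$ is the event that the fractional part of $bx_1$ is less than $p$, then $S_n$ is exactly $Binomial(n,p)$. Consequently, any upper bound that is a nondecreasing function of $S_n$, and is valid for all events with $p\le p_0$, is at least $\min(u^{Exact}(S_n,n),p_0)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For sufficiently rare events, Latin hypercube sampling preserves the finite-sample guarantee of the Exact CI, whatever the dimension and the geometry of the event. Under both a fixed sample size and targeted stopping, one run per batch pays for the upper bound, and the critical price is half a run. The interval does not become shorter than for independent runs, and the last example shows why the hit count alone cannot achieve this for the upper bound.

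The main limitation is that $p_0$ and $p_1$ come partly from a compactness argument. Outside the explicit range $b^2p\le1/2$ for the upper bound, our theorems therefore do not certify a given numerical pair $(p,b)$. We leave open the numerical values of these thresholds, as well as the smallest admissible $\kappa_+$.

\appendix
\section{Proofs}

\subsection{Product Estimates}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
The points are independent given the permutations, so we may replace $\varphi$ by its cell average. We use the following tensorization principle. Suppose a kernel $\omega\ge0$ on $\Omega^k$ and a measure $\nu$ on the finite set $\Omega$ satisfy
\begin{equation}\label{eq:tensor}
\sum_{u\in\Omega^k}\omega(u)\prod_iF_i(u_i)\le\prod_i\|F_i\|_{L^2(\nu)}\qquad\text{for all }F_i\ge0 .
\end{equation}
Then so do $\omega^{\otimes d}$ and $\nu^{\otimes d}$, as one sees by applying \eqref{eq:tensor} to one coordinate at a time.

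Carlen, Lieb and Loss \cite{CLL} proved that $\E\prod_{i=1}^bF_i(\pi(i))\le\prod_i(b^{-1}\sum_sF_i(s)^2)^{1/2}$ for a uniform permutation $\pi$. Tensorization gives $|\E\prod_{i\le k}\varphi(X_i)|\le\|\varphi\|^k$, which proves the lemma when $\rho\ge1$. From now on, $k<b/50$.

\emph{Step 1: cancellation.} For $I\subset[k]$ and $u\in[b]^I$, let $N_s$ be the number of entries of $u$ equal to $s$, and put $\sigma(u)=\prod_s(-1)^{N_s}(1-N_s)$. If a function $\Phi$ on $[b]^I$ sums to zero in each variable, then
\begin{equation}\label{eq:cancel}
\sum_{u\text{ injective}}\Phi(u)=\sum_u\sigma(u)\Phi(u).
\end{equation}
By linearity it suffices to take $\Phi(u)=\prod_ig_i(u_i)$ with $\sum_sg_i(s)=0$. Put $x_s=\sum_it_ig_i(s)$, so that $\sum_sx_s=0$. Since $(1+x)e^{-x}=\sum_m(-1)^m(1-m)x^m/m!$, the two sides of \eqref{eq:cancel} are the coefficients of $\prod_{i\in I}t_i$ in the two sides of $\prod_s(1+x_s)=\prod_s(1+x_s)e^{-x_s}$.

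\emph{Step 2: reduction to one coordinate.} Let $\Omega=\{*\}\cup[b]$, with $\nu(*)=1$ and $\nu(s)=\rho^2/b$. For $u\in\Omega^k$, put $I=\{i:u_i\ne*\}$ and
\[
\omega(u)=|\sigma(u_I)|\big/\big(b(b-1)\cdots(b-|I|+1)\big).
\]
Define $F$ on $\Omega^d$ by $F(v)=|\varphi_J(v_J)|$, where $J=\{j:v_j\ne*\}$. Expand $\E\prod_i\varphi(X_i)$ into the terms $\E\prod_i\varphi_{J_i}(X_i)$. In such a term, coordinate $j$ is averaged over the injections from $\{i:j\in J_i\}$ into $[b]$, and the product sums to zero in each variable. Apply \eqref{eq:cancel} in every coordinate and then take absolute values. This bounds $|\E\prod_i\varphi(X_i)|$ by the form with kernel $\omega^{\otimes d}$, evaluated at $k$ copies of $F$. Also
\[
\|F\|_{L^2(\nu^{\otimes d})}^2=\sum_J\rho^{2|J|}\|\varphi_J\|^2\le\rho^2\|L\varphi\|^2+\rho^4\|\varphi\|^2 .
\]
So it remains to prove \eqref{eq:tensor} for this $\omega$ and $\nu$.

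\emph{Step 3: one coordinate.} By homogeneity and continuity, assume that $F_i>0$ and $F_i(*)=1$. Put $|F_i|=(\sum_{s\in[b]}F_i(s)^2)^{1/2}$ and $a_i=\rho|F_i|/\sqrt b$. For $|I|=r\ge1$, the sum $\sum_{u\in[b]^I}|\sigma(u)|\prod_{i\in I}F_i(u_i)$ is the coefficient of $\prod_{i\in I}t_i$ in $\prod_s\Psi(\sum_{i\in I}t_iF_i(s))$, where
\[
\Psi(x)=1+\sum_{m\ge2}\frac{(m-1)x^m}{m!}\le1+\frac{x^2e^x}2\le e^{x^2}\qquad(x\ge0).
\]
This coefficient vanishes if $r=1$. All coefficients are nonnegative, so evaluation at $t_i=(2r)^{-1/2}/|F_i|$ bounds it by $(2er)^{r/2}\prod_{i\in I}|F_i|$. The denominator in $\omega$ is at least $(0.98b)^r$. Hence $I$ contributes at most $(2er/(48k))^{r/2}\prod_{i\in I}a_i$ to the left side of \eqref{eq:tensor}.

Let $E_r$ be the $r$th elementary symmetric polynomial in $a_1^2,\dots,a_k^2$, and let $R=\sum_{r\ge2}E_r$. We use $\binom kr\le(ek/r)^r$, $2e^2/48<1/3$, and the Cauchy--Schwarz inequality twice. The left side of \eqref{eq:tensor} is then at most
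\[
1+\sum_{r\ge2}3^{-r/2}\sqrt{E_r}\le1+\sqrt{R/6}.
\]
We have $\sqrt R\le E_1+R$. This is clear if $E_1+R\ge1$, and otherwise $R\le e^{E_1}-1-E_1\le E_1^2$. Since $2/\sqrt6<5/6$, it follows that $(1+\sqrt{R/6})^2\le1+E_1+R=\prod_i(1+a_i^2)$. This is \eqref{eq:tensor}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:expansion}]
By exchangeability, the expected product equals $\sum_k\binom bk\E\prod_{i\le k}\varphi(X_i)$. The terms with $k=0,1,2$ are $1$, $0$ and $T(\varphi)$. By Lemma \ref{lem:moment} and $\binom bk\le(eb/k)^k$, the $k$th term has modulus at most
\[
\big(50e^2W/k+2500e^2\delta^2\big)^{k/2}\le(100e^2W/k)^{k/2}+(5000e^2\delta^2)^{k/2}.
\]
For $x\ge0$, the Cauchy--Schwarz inequality gives
\[
\sum_{k\ge3}(x/k)^{k/2}\le x^{3/2}\sum_{m\ge0}\frac{x^{m/2}}{\sqrt{m!}}\le\sqrt2\,x^{3/2}e^x .
\]
The other series is geometric and is $O(\delta^3)$ for small $\delta_0$. The bounds on $T(\varphi)$ follow from \eqref{eq:pair} and $b/(2(b-1))\le\frac12+\frac1b$.
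\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gain}]
By Proposition \ref{prop:expansion}, there is an absolute $C_1\ge1$ such that, for real centered $\varphi$ with $\|\varphi\|\le\delta_0$,
\begin{equation}\label{eq:realprod}
\E\prod_i(1+\varphi(X_i))\le\exp\big\{C_1b\|L\varphi\|^2+\big(\tfrac12+\tfrac1b+C_1\|\varphi\|\big)\|\varphi\|^2\big\}.
\end{equation}
Let $\Lambda(D)=D-1-\log D$, which is at least $(1-D)^2/4$ on $(0,2]$. Fix $\gamma\in(0,1/2)$ so small that
\begin{equation}\label{eq:gamma}
12C_1\gamma^2(1-D)^2/D^2\le\Lambda(D)/2\qquad\text{for }\gamma\le D\le2 .
\end{equation}
This is possible. For $D\ge\sqrt\gamma$ the left side is at most $12C_1\gamma(1-D)^2$. For $D<\sqrt\gamma$ it is at most $12C_1$, while $\Lambda(D)\ge\frac12\log(1/\gamma)-1$. Implied constants below may depend on the absolute constant $\gamma$, and $\delta_1$ is chosen last.

Write $\psi_j=\psi_{\{j\}}$ and $\tau=\|L\psi\|\le\delta$. Define
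\[
D_j=1-(1-\gamma)\psi_j\in[\gamma,2],\qquad u_j=1/D_j-1,\qquad e_j=\textstyle\int u_j,\qquad h_j=u_j-e_j .
\]
Then $|u_j|\le|\psi_j|/\gamma$. Since $u_j-(1-\gamma)\psi_j=(1-\gamma)^2\psi_j^2/D_j$, we also have $0\le e_j\le\|\psi_j\|^2/\gamma$. Put $h=\sum_jh_j$ and $H=\prod_j(1+h_j)=1+h+H_2$. By independence, $\|h\|=O(\tau)$, $\int H_2=0$ and $\|H_2\|=O(\tau^2)$.

We have $1+h_j=(1-e_jD_j)/D_j>0$ and $\int D_j=1$. As each stratum is used once,
\begin{equation}\label{eq:H}
-\log\prod_iH(X_i)=-b\sum_j\int\log(1+h_j)=b\sum_j\int(\log D_j+u_j)+O(b\tau^4).
\end{equation}
Now consider $v=(1-\psi)H=1-\psi+h-\psi h+(1-\psi)H_2$. It satisfies
\begin{equation}\label{eq:v}
\int v=1-\sum_j\int\psi_ju_j+O(\delta\tau^2)=1+O(\tau^2),\qquad\|v-1\|\le\delta+O(\tau).
\end{equation}
For a unit vector $\chi=\sum_j\chi_j$ in the range of $L$,
\[
\int\psi h\chi=\sum_j\int\psi_jh_j\chi_j+\int\psi\sum_{j\ne j'}h_j\chi_{j'} .
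\]
Terms for different unordered pairs $\{j,j'\}$ are orthogonal, so the last integral has modulus at most $\sqrt2\,\delta\|h\|$. Hence $L(\psi h)$ differs from $L\sum_j\psi_ju_j$ by $O(\delta\tau)$ in norm. Therefore
\[
\Big\|Lv-L\sum_jg_j\Big\|=O(\delta\tau),\qquad\text{where }g_j=u_j-\psi_j-\psi_ju_j=-\gamma\psi_j/D_j .
\]
So $\varphi=v/\!\int v-1$ satisfies $\|L\varphi\|^2\le3\sum_j\|g_j\|^2+O(\delta^2\tau^2)$ and $\|\varphi\|^2\le\delta^2+O(\delta\tau)$. Combining \eqref{eq:realprod}, \eqref{eq:H} and \eqref{eq:v} gives
\begin{align*}
\log\E\prod_i(1-\psi(X_i))\le{}&b\sum_j\int\big(\log D_j+g_j+\psi_j+3C_1g_j^2\big)+O(b\delta\tau^2)\\
&+\big(\tfrac12+\tfrac1b+O(\delta)\big)\delta^2+O(\delta\tau).
\end{align*}
Since $\psi_j/D_j\ge\psi_j$, we have $g_j+\psi_j\le1-D_j$. Also $g_j^2\le4\gamma^2(1-D_j)^2/D_j^2$. By \eqref{eq:gamma}, the integrand is at most $-\Lambda(D_j)/2\le-\psi_j^2/32$. For small $\delta_1$, the term $O(b\delta\tau^2)$ is at most $b\tau^2/64$. Finally, $O(\delta\tau)\le b\tau^2/128+O(\delta^2/b)$.
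\end{proof}

\subsection{Independent Trials}

Let $P_\mu$ be the $Poisson(\mu)$ distribution function, and let $Y$ be a sum of $m$ independent Bernoulli variables with total mean $\mu$. We use three known facts.
\begin{itemize}
\item[(F1)] For an integer $k$, $\PP(Y\le k)$ is at most the corresponding $Binomial(m,\mu/m)$ probability if $k\le\mu-1$, and at least that probability if $k\ge\mu$ \cite[Theorem 4]{Hoe}. Adding trials of probability zero gives the same comparisons with $P_\mu(k)$.
\item[(F2)] The mass function of $Y$ is log-concave, and is nondecreasing on $\{0,\dots,\lfloor\mu\rfloor\}$ \cite{Sam}.
\item[(F3)] $|B_m(k)-P_{mp}(k)|\le p$ \cite{BH}.
\end{itemize}

\begin{lemma}[Location of the Tails]\label{lem:location}
Let $p\le1/250$ and $\lambda=n'p$. If $B_{n'}(k)\le1/4$, then $\lambda\ge k+1+0.1\sqrt{k+1}$. If $k\ge1$ and $B_{n'}(k)\ge3/4$, then $\lambda\le k-0.01\sqrt k$.
\end{lemma}

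\begin{proof}
Apply (F1), in the limit, to a $Poisson(1)$ variable plus the constant $k$ or $k-1$. This gives $P_{k+1}(k)\ge1/e$ and, for $k\ge1$, $P_k(k)\le2/e$. Moreover $0\le-\partial_\mu P_\mu(k)\le(k+1)^{-1/2}$. Both claims now follow from (F3).
\end{proof}

\begin{lemma}[Strict Form of Hoeffding's Comparison]\label{lem:strict}
Let $a$ be the largest success probability among the summands of $Y$, and let $k\ge0$ be an integer.
\begin{itemize}
\item[(a)] If $s=(k+1)/\mu<1$, then $\big(1+a^2(1-s)^2/4\big)\PP(Y\le k)\le P_\mu(k)$.
\item[(b)] If $k\ge1$ and $s=\mu/k<1$, then $\big(1+a^2(1-s)^2/4\big)\PP(Y>k)\le1-P_\mu(k)$.
\end{itemize}
\end{lemma}

\begin{proof}
By continuity, assume that all parameters $a_i$ lie in $(0,1)$, with $a_1=a$. Let $g_i$ be the mass function of the sum without trial $i$. Replacing trial $1$ by two trials with parameter $a/2$ preserves the mean and changes $\PP(Y\le k)$ by $\frac{a^2}4(g_1(k)-g_1(k-1))$. We apply (F1) to the new sum.

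(a) The law proportional to $s^jg_1(j)$ is that of a Bernoulli sum with parameters $sa_i/(1-a_i+sa_i)$. Its mean is at least $s(\mu-a)\ge k$. By (F2), $g_1(j-1)\le sg_1(j)$ for $j\le k$. Thus
\[
g_1(k)-g_1(k-1)\ge(1-s)^2\sum_{j\le k}g_1(j)\ge(1-s)^2\PP(Y\le k).
\]

(b) Fix $j\ge k$ with $g_1(j)>0$, and let $r=g_1(j)/g_1(j-1)$. For $i\ne1$, let $g$ be the mass function without trials $1$ and $i$. By log-concavity,
\[
g_i(j)g_1(j-1)-g_i(j-1)g_1(j)=(a_1-a_i)\big(g(j-1)^2-g(j)g(j-2)\big)\ge0 .
\]
Hence $\PP(Y=j)=a_ig_i(j-1)+(1-a_i)g_i(j)\ge\min(1,r)\,g_i(j-1)$ for every $i$. The identity $j\PP(Y=j)=\sum_ia_ig_i(j-1)$ now gives $\min(1,r)\le\mu/j\le s$, so $r\le s$. Thus
\[
g_1(k-1)-g_1(k)\ge(1-s)^2\sum_{j\ge k-1}g_1(j)\ge(1-s)^2\PP(Y>k).\qedhere
\]
\end{proof}

\subsection{Tail Comparisons}

From here on, $C$ and $c$ are positive constants that may change between occurrences. They depend only on $\kappa$, and also on $\alpha$ in the proof of Theorem \ref{thm:upper}. Both $p$ and $1/b$ are assumed to lie below a threshold with the same dependence.

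\begin{proof}[Proof of Lemma \ref{lem:Q}]
By \eqref{eq:pgf}, $Q$ is a product of one factor per batch and $|n-n'|$ factors $(1-pw)^{\pm1}$. For a batch factor, let $a_i=w^2T(f_\ell)$ and $G_i=|w|^2(b\|Lf_\ell\|^2+\|f_\ell\|^2)$. For the other factors, let $a_i=\mp pw$ and $G_i=p|w|$. By Proposition \ref{prop:expansion}, every factor has the form $1+x_i$ with
\[
|x_i-a_i|\le CG_i^{3/2}e^{CG_i},\qquad|x_i|\le CG_ie^{CG_i},\qquad 1+|x_i|\le e^{CG_i}.
\]
By \eqref{eq:T}, $\sum_iG_i\le CG(w)$. Now \eqref{eq:Qexp} follows from
\[
\Big|\prod_i(1+x_i)-1-\sum_ix_i\Big|\le\Big(\sum_i|x_i|\Big)^2\prod_i(1+|x_i|).
\]
For $n'=n_-$ and $-1/q\le w\le0$, apply Proposition \ref{prop:gain} to $\psi=|w|f_\ell$. This gives
\[
0\le Q(w)\le\exp\big\{-\kappa y|w|(1-2p)+\big(\tfrac12+C\sqrt p+C/b\big)yw^2-Vw^2/128\big\}.
\]
Since $|w|\le1/q$ and $\kappa>1/2$, we obtain \eqref{eq:Qreal}.
\end{proof}

\begin{lemma}[Strict Gain in the Central Range]\label{lem:central}
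Fix $\kappa$ and $\eta\in(0,1)$. Suppose that $\lambda\ge\eta$ and $V/\lambda+y/\sqrt\lambda\ge\eta$, and let $k\ge0$ be an integer. If $p$ and $1/b$ are small enough in terms of $\kappa$ and $\eta$, then:
\begin{itemize}
\item[(a)] $\PP(S_n\le k)\le B_{n'}(k)$ if $n'=n_-$ and $\eta\le(\lambda-k-1)/\sqrt\lambda\le1/\eta$;
\item[(b)] $\PP(S_n>k)\le1-B_{n'}(k)$ if $n'=n_+$ and $\eta\le(k-\lambda)/\sqrt\lambda\le1/\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples to (a), or to (b), with $p\to0$ and $b\to\infty$. The dimension and the event may vary along it. We have $n\to\infty$, $n/n'\to1$ and $y/\lambda\to0$. Pass to a subsequence on which
\[
\lambda\to\lambda_*\in[\eta,\infty],\quad \frac V\lambda\to v\in[0,1],\quad \frac y{\sqrt\lambda}\to y_*\in[0,\infty],\quad\frac{|k-\lambda|}{\sqrt\lambda}\to x\in(0,\infty).
\]
Then $v+y_*\ge\eta$.

\emph{The case $\lambda_*=\infty$.} Let $r_\ell=f_\ell-Lf_\ell$. By \eqref{eq:pair}, $S_n-np$ has the law of $\sum_{\ell,i}r_\ell(\tilde X_{\ell i})$, and $b\sum_\ell\|r_\ell\|^2=npq-V$. The function $Lf_\ell$ is a sum of independent centered terms bounded by $1$, so $\int(Lf_\ell)^4\le4\|Lf_\ell\|^2$. Hence $\int|r_\ell|^3\le C\|f_\ell\|^2$.

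Let $t=t_0/\sqrt\lambda$ with $t_0$ fixed, $\chi_\ell=\int e^{itr_\ell}$, and $\varphi_\ell=e^{itr_\ell}/\chi_\ell-1$. Since $Lr_\ell=0$ and $|e^{is}-1-is|^2\le|s|^3$,
\[
\sum_\ell\big(b\|L\varphi_\ell\|^2+\|\varphi_\ell\|^2\big)\le C(b|t|^3+t^2)\sum_\ell\|f_\ell\|^2=O(\lambda^{-1/2}+b^{-1})\to0 .
\]
By Proposition \ref{prop:expansion} and Taylor expansion of $\chi_\ell$,
\[
\E e^{it(S_n-np)}=(1+o(1))\prod_\ell\chi_\ell^b\to e^{-(1-v)t_0^2/2}.
\]
The mean $np$ is farther from $k$ than $\lambda$ is, by $\kappa y$. So the tail probability of $S_n$ tends to $\PP(\sqrt{1-v}\,Z\ge x+\kappa y_*)$, with $Z$ standard normal. This is strictly less than the binomial limit $\PP(Z\ge x)$, a contradiction.

\emph{The case $\lambda_*<\infty$.} Now $y\to0$ and $v\ge\eta$, and we may take $k$ constant. Split the indices of each complete hypercube $(\tilde X_{\ell i})_i$ into groups with sizes between $\lfloor\sqrt b\rfloor$ and $2\lfloor\sqrt b\rfloor$. Let $\mathcal G$ record the set of strata used by each group in each coordinate. Given $\mathcal G$, the groups are independent. So the number $Y$ of groups containing a hit is conditionally a Bernoulli sum. Let $\mu$ be its conditional mean and $a$ its largest parameter.

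Write $p_\ell=pm_\ell/b$ for the volume of $A_\ell$, so that $\sum_\ell bp_\ell=np$. The difference $S_n-Y\ge0$ is at most the number of pairs of hits within a group. By \eqref{eq:pair},
\begin{equation}\label{eq:SY}
\E(S_n-Y)\le b^{3/2}\sum_\ell\Big(p_\ell^2+\frac{p_\ell}{(b-1)^2}\Big)\to0 .
\end{equation}

Next, $\operatorname{Var}\E(S_n\mid\mathcal G)$ is the covariance of $S_n$ with a conditionally independent copy. (A closely related calculation for random blocks appears in \cite{MS}.) Consider a point in a group of size $m$ and a point of the copy in the same batch. If their groups differ, their covariance is given by \eqref{eq:pair}. If their groups agree, they share a stratum with probability $1/m$ in each coordinate, and the factor $-1/(b-1)$ in \eqref{eq:pair} becomes $(b-m)/(m(b-1))$. Summing over the points of the copy, the weight of an ANOVA component of order $j$ is
\[
m\Big(\frac{b-m}{m(b-1)}\Big)^j+(b-m)\Big(\frac{-1}{b-1}\Big)^j .
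\]
This is zero for $j=1$ and at most $1/m+1/(b-1)$ for $j\ge2$. Hence $\operatorname{Var}\E(S_n\mid\mathcal G)\le Cnp/\sqrt b\to0$. Together with \eqref{eq:SY}, this shows that $\mu\to\lambda_*$ in $L^1$.

By \eqref{eq:T},
\[
\E(\mu^2-a\mu)\le\E\,Y(Y-1)\le\E\,S_n(S_n-1)=n(n-1)p^2+2T\le(np)^2-V+2y .
\]
Thus $\liminf\E(a\mu)\ge v\lambda_*$. As $a\le1$, we get $\liminf\E a\ge v$ and so $\liminf\E a^2\ge v^2$. With probability tending to one, the ratio $s$ in Lemma \ref{lem:strict} is below a constant smaller than $1$. Applying that lemma conditionally shows that the upper limit of the tail probability of $Y$ is strictly below the corresponding $Poisson(\lambda_*)$ tail. By \eqref{eq:SY}, the same is true of $S_n$. The binomial tail converges to that Poisson tail, a contradiction.
\end{proof}

Both theorems use the following inversion. For $\zeta=re^{it}$ with $0<r<1$, let $w=(\zeta-1)/(q+p\zeta)$ and
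\[
K(t)=\frac{(q+p\zeta)^{n'}}{2\pi\,\zeta^k(1-\zeta)},\qquad\theta'=\frac{(n'-1)p-k}{(n'-1)pq}.
\]
Integrals involving $K$ are over $t\in[-\pi,\pi]$. By \eqref{eq:pgf} and coefficient extraction, $\int QK=\PP(S_n\le k)$ and $\int K=B_{n'}(k)$. Likewise $\int wK=-\beta_{n'-1}(k)$ and
\[
\int w^2K=\beta_{n'-2}(k)-\beta_{n'-2}(k-1)=\theta'\beta_{n'-1}(k).
\]
Hence \eqref{eq:Qexp} gives
\begin{equation}\label{eq:main}
\Big|\PP(S_n\le k)-B_{n'}(k)-\beta_{n'-1}(k)\big((n'-n)p+T\theta'\big)\Big|\le C\int G^{3/2}e^{CG}|K| .
\end{equation}
This also holds for $r=1$, because $Q-1$ and $w$ vanish at $\zeta=1$ and cancel the pole of $K$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $n'=n_-$ and $s=\sqrt{k+1}$. By Lemma \ref{lem:location}, $\lambda\ge1$ and $\lambda-k-1\ge c\sqrt\lambda$. Choose $r$ so that the tilted binomial law, with success probability $pr/(q+pr)$, has mean $k+1$. That is,
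\[
r=\frac{(k+1)q}{p(n'-k-1)}\le\frac{s^2}\lambda,\qquad\theta:=1-r=\frac{\lambda-k-1}{p(n'-k-1)} .
\]
The denominator lies in $[q\lambda,\lambda]$. Put
\[
z=\theta\sqrt\lambda\ge c,\qquad M=r^{-k}(q+pr)^{n'},\qquad\Gamma=\theta y+\theta^2V,\qquad x=st .
\]
We have $c\le s\theta\le z$. For the lower bound, note that either $\theta\ge1/2$ or $s^2\ge\lambda/2$.

By Stirling's formula, the tilted law has mass at least $c/s$ at $k-i$ for $0\le i\le\sqrt k$. Thus $\beta_{n'}(k-i)\ge cMr^i/s$ for these $i$. The sum of $r^i$ over this range is at least $c\min(s,1/\theta)\ge c/\theta$. Since also $\beta_{n'-1}(k)\ge\beta_{n'}(k)$, we obtain
\begin{equation}\label{eq:local}
M/s\le C\beta_{n'-1}(k),\qquad M/(s\theta)\le CB_{n'}(k).
\end{equation}
On the circle, $|q+p\zeta|^{n'}\le(q+pr)^{n'}e^{-cx^2}$ and $|1-\zeta|\ge\theta$. Let $w_0=-\theta/(1-p\theta)\in[-1/q,-\theta]$ be the value of $w$ at $t=0$. Then
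\begin{equation}\label{eq:circle}
|K(t)|\,dt\le\frac{M}{s\theta}e^{-cx^2}dx,\qquad|w-w_0|\le Cr|t|\le\frac{C\theta|x|}{z}.
\end{equation}
We choose a small $\varepsilon$ in Case 1, a large $z_0\ge1$ in Case 2, and finally $p_0$ in Case 3.

\emph{Case 1: $\Gamma\le\varepsilon$.} By \eqref{eq:circle}, $G(w)\le C\Gamma(1+x^2)$. For small $\varepsilon$, the right side of \eqref{eq:main} is therefore at most $C\Gamma^{3/2}M/(s\theta)\le C\Gamma^{3/2}\beta_{n'-1}(k)/\theta$. We have $q\theta\le\theta'\le1/q$. So \eqref{eq:T} and $\kappa>1/2$ give
\[
(n'-n)p+T\theta'\le-\kappa y+\Big(\frac12+\frac1b\Big)\frac yq-\frac{q\theta V}2\le-\frac{c\,\Gamma}\theta .
\]
Thus $\PP(S_n\le k)-B_{n'}(k)\le(-c\Gamma+C\Gamma^{3/2})\beta_{n'-1}(k)/\theta\le0$ for small $\varepsilon$.

\emph{Case 2: $\Gamma>\varepsilon$ and $z\ge z_0$.} The function $\log|Q(w_0\xi)|$ is subharmonic for $|\xi|\le2$. By Lemma \ref{lem:Q}, it is at most $C\Gamma$ on this disc and at most $-c\Gamma$ on the segment $[1/2,1]$. Consider the harmonic function on the disc slit along this segment, with boundary values $C$ on the circle and $-c$ on the slit. Both boundary components are nondegenerate continua, so it is continuous on the closed disc, and hence negative near $\xi=1$. The maximum principle gives a constant $c_0\in(0,1)$ such that $|Q(w)|\le1$ for $|w-w_0|\le c_0|w_0|$.

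Put $\Delta=|w-w_0|/\theta$. In this small disc, the Schwarz lemma gives $|Q(w)-Q(w_0)|\le C\Delta$. Outside it, $\Delta\ge c_0$ and $G(w)\le C\Gamma\Delta^2$. So on the whole contour,
\[
|Q(w)-Q(w_0)|\le C\Delta e^{C\Gamma\Delta^2}\le\frac{C|x|}z\,e^{C\Gamma x^2/z^2}.
\]
If $\Gamma\le\eta z^2$ for a small enough constant $\eta$, we integrate this against \eqref{eq:circle}. With \eqref{eq:local} and \eqref{eq:Qreal} we get
\[
\PP(S_n\le k)\le\big(Q(w_0)+C/z\big)B_{n'}(k)\le\big(e^{-c\varepsilon}+C/z_0\big)B_{n'}(k).
\]
If instead $\Gamma>\eta z^2$, then Markov's inequality gives
\[
\PP(S_n\le k)\le r^{-k}\E\,r^{S_n}=MQ(w_0)\le Cz\,e^{-c\eta z^2}B_{n'}(k).
\]
Both bounds are at most $B_{n'}(k)$ when $z_0$ is large.

\emph{Case 3: $\Gamma>\varepsilon$ and $z<z_0$.} Since $\Gamma=zy/\sqrt\lambda+z^2V/\lambda$, we have $y/\sqrt\lambda+V/\lambda\ge\varepsilon/z_0^2$. Also $c\le(\lambda-k-1)/\sqrt\lambda\le z_0$. Lemma \ref{lem:central}(a) applies once $p_0$ is small. This proves the first assertion.

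Now let $\kappa_-=1$ and $b^2p\le1/2$, with no other condition on $p$ or $b$. A batch with $m$ used points contains a hit with probability at least $(m-1)p$. This is clear for $m\le2$. For $m\ge3$, Bonferroni's inequality and \eqref{eq:pair} bound the probability below by
\[
mp-\binom m2\Big(p^2+\frac p{(b-1)^2}\Big)\ge mp-\frac p4-\frac{3p}4 .
\]
So $S_n$ stochastically dominates a sum of at most $n_-$ independent Bernoulli variables with total mean $\lambda=n_-p$. By (F1), it suffices to check that $B_{n_-}(k)\le1/4$ implies $k\le\lambda-1$. Suppose that $\lambda<k+1$. If $k=n_--1$, then $B_{n_-}(k)\ge q>1/4$, and larger $k$ are trivial. Otherwise let $m=n_--k\ge2$. Raise $p$ to $(k+1)/n_-$, and apply (F1) to $k$ sure successes and $m$ trials with parameter $1/m$. This gives $B_{n_-}(k)>(1-1/m)^m\ge1/4$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $n'=n_+$. If $np\le\alpha/2$, Markov's inequality suffices. Otherwise we may take the least $k\ge1$ satisfying the hypothesis. Then $n'p\ge k\alpha/2$. This is immediate for $k=1$, and follows from minimality and Markov's inequality for $k\ge2$. By Lemma \ref{lem:location}, the binomial tail at success probability $2p/\alpha$ exceeds $1/4$. Enlarging $A$ can only increase $S_n$. So, at the cost of a factor at most $2/\alpha$ in $p$, we may assume that
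\[
1-B_{n'}(k)=\alpha/2 .
\]

Let $K_0=\max(4,\alpha^{-1/2})$. The numbers $(k/K_0)^{k+1}/(k+1)!$ have successive ratios at most $4/K_0\le1$, and the first of them is $1/(2K_0^2)\le\alpha/2$. Since $\alpha/2\le\lambda^{k+1}/(k+1)!$ by a union bound, we get $\lambda\ge k/K_0$. Lemma \ref{lem:location} and Chebyshev's inequality give $0.01\le(k-\lambda)/\sqrt\lambda\le\sqrt{2/\alpha}$. It follows, using Stirling's formula for the last bound, that
\[
c/\sqrt\lambda\le-\theta'\le K_0-1+Cp,\qquad\beta_{n'-1}(k)\ge c/\sqrt\lambda .
\]

Let $\Gamma=y/\sqrt\lambda+V/\lambda$. As $\kappa>(K_0-1)/2$, inequality \eqref{eq:T} gives
\[
\beta_{n'-1}(k)\big((n'-n)p+T\theta'\big)\ge\beta_{n'-1}(k)\Big(\kappa y-|\theta'|\Big(\frac12+\frac1b\Big)y+\frac{|\theta'|V}2\Big)\ge c\,\Gamma .
\]
Use \eqref{eq:main} with $r=1$ and $x=\sqrt\lambda\,t$. Here $|K(t)|\,dt\le Ce^{-cx^2}dx/|x|$ and $G(w)\le C\Gamma(|x|+x^2)$. So if $\Gamma$ is below a small constant, the right side of \eqref{eq:main} is at most $C\Gamma^{3/2}$, and
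\[
\PP(S_n\le k)-B_{n'}(k)\ge c\Gamma-C\Gamma^{3/2}\ge0 .
\]
If $\Gamma$ exceeds that constant, Lemma \ref{lem:central}(b) gives the same conclusion.
\end{proof}

\subsection{Confidence Intervals}

\begin{proof}[Proof of Theorems \ref{thm:standard} and \ref{thm:stopping}]
Theorems \ref{thm:lower} and \ref{thm:upper}, together with $\PP(S_n\ge1)\le np$, give
\[
u(k,n)<p\ \Rightarrow\ \PP(S_n\le k)\le\alpha/2,\qquad l(k,n)>p\ \Rightarrow\ \PP(S_n\ge k)\le\alpha/2 .
\]
In the standard setting, apply these to the largest $k$ with $u(k,n)<p$ and the least $k$ with $l(k,n)>p$. If there is no such $k$, the bound never misses.

Under targeted stopping, $N$ is almost surely finite. Let $t\ge n_0$ be least with $u(n_0-1,t-1)<p$. The upper bound can miss only on $\{N\ge t\}=\{S_{t-1}\le n_0-1\}$. Next, $l(n_0,t)\to0$ as $t\to\infty$. So if the lower bound can miss, there is a largest $t$ with $l(n_0,t)>p$, and it misses only on $\{N\le t\}=\{S_t\ge n_0\}$. Each of these events has probability at most $\alpha/2$.
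\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
The bound $u^{Exact}(k,n)$ is the $(1-\alpha/2)$-quantile of the $(k+1)$th smallest of $n$ independent uniform variables. This order statistic has the law of $1-\exp(-\sum_{i=0}^kE_i/(n-i))$, with independent unit exponentials $E_i$. Replacing $n$ by $n_-$ multiplies each summand by a factor between $1$ and $a=(n-k)/(n_--k)$. Since $1-e^{-ax}\le a(1-e^{-x})$ for $a\ge1$ and $x\ge0$, the first claim follows. The second follows in the same way from the $\alpha/2$-quantile of the $k$th order statistic.
\end{proof}

\end{document}
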